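# Kernels That Make Extra Prototypes Redundant in Multiclass Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-prototype support vector machine represents each class by several prototypes, and it can be trained in the feature space of any kernel. We ask whether the kernel can be chosen so that one prototype per class does as well as many, on every training set.

Let $B_q$ be the least norm with which $q$ prototypes per class, each with a bias, separate a sample with unit margin. We first show that $B_1=B_q$ on all samples if and only if the squared distances in feature space are effective resistances of electrical networks.

We then consider all continuous kernels that distinguish the points of a $d$-dimensional cube. One of them gives $B_1=B_q$ if and only if $d=1$. One of them gives $B_1\le C B_q^{\,a}$ if and only if $a\ge1$ and $a>(d-1)/2$. Hence a continuous kernel can replace extra prototypes exactly on the line and up to a constant factor in the plane. From dimension three on, a second prototype gains an unbounded factor whatever the kernel. Matérn kernels achieve all the admissible exponents, with constants independent of the numbers of classes and prototypes.

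**Keywords:** multiclass classification, multi-prototype support vector machines, kernel machines, margin complexity, effective resistance, Matérn kernels

## 1. Introduction

A winner-take-all classifier computes one score for each of its prototypes and returns the class of the prototype with the highest score. When one linear prototype per class is not enough, the model can be enriched in two ways. The patterns can be mapped into the feature space of a kernel, as in the multiclass SVM of Crammer and Singer (2001). Alternatively, each class can be given several prototypes, as in the multi-prototype SVM of Aiolli and Sperduti (2005). The first choice keeps the training problem convex, while the second does not.

The two devices can also be combined. Aiolli and Sperduti close their paper by reporting that, once a kernel was in use, their preliminary experiments showed almost no improvement. This suggests a question which, to our knowledge, has not been studied: *is there a kernel for which extra prototypes are provably redundant?* For such a kernel, the optimum of the non-convex problem could be reached, or approximated, by solving the convex one.

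We answer this question in terms of the quantity that the machine minimizes, namely the norm needed for unit margin. For continuous kernels the answer depends only on the dimension of the input space.

| Dimension | Best guarantee that a continuous kernel can give |
|---|---|
| $d=1$ | $B_1=B_q$ |
| $d=2$ | $B_1\le CB_q$, but never with $C=1$ |
| $d\ge3$ | $B_1\le CB_q^{\,a}$ for any chosen $a>(d-1)/2$, but never with $a=(d-1)/2$ |

### 1.1 Motivations and Related Work

Later multi-prototype methods (Wang et al., 2011; Kantchelian et al., 2014) treat linear prototypes as a cheap substitute for a kernel. The opposite substitution has also been studied. Klivans and Servedio (2008) and Beygelzimer et al. (2019) construct feature spaces in which one hyperplane simulates a combination of large margin halfspaces. Limits on embeddings in halfspaces go back to Minsky and Papert (1969), and were proved for arbitrary feature maps by Ben-David et al. (2002) and Forster (2002). In these works, the class to be simulated is fixed before the kernel is chosen. Here both machines use the *same* kernel, so a richer kernel also strengthens the machine that has to be simulated.

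The score of a class is a maximum of several functions, so our question is related to the stability of function spaces under maxima. Beurling and Deny (1958) identified the quadratic forms that do not increase under contractions with energies of electrical networks. The corresponding geometry is described by Fiedler (2011) and Kigami (2001). This theory gives the easy direction of our characterization. For the converse, we show that any failure of the network property is detected by a labelled sample, although a classifier need only reproduce signs with a margin.

Bourdaud and Meyer (1991) and Oswald (1992) proved that $f\mapsto|f|$ is bounded on Besov spaces of smoothness below $1+1/p$. Iterating their theorem bounds a maximum of $q$ functions with a constant that grows with $q$. We give a direct argument with no dependence on $q$. The exponent $s-1/2$ that we find for kernels of Sobolev smoothness $s$ also occurs in estimates for composition operators (Bourdaud et al., 2010).

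Our lower bound for arbitrary kernels combines two older ideas. One is Nöbeling's theorem that a $d$-dimensional compact subset of $\mathbb R^N$ has a $d$-dimensional coordinate projection (see Mardešić, 1973). The other is Fourier averaging over rotations, as used in discrepancy theory (Beck and Chen, 1987). We prove the versions that we need.

Section 2 fixes the notation. Section 3 characterizes the kernels for which extra prototypes never help. Section 4 gives lower bounds for all continuous kernels, and Section 5 analyzes the Matérn family. Section 6 combines these results.

## 2. Preliminaries

Let $k(\mathbf x,\mathbf x')=\langle\phi(\mathbf x),\phi(\mathbf x')\rangle$ be a kernel on a set $\mathcal X$, where $\phi$ maps into a real Hilbert space. We call $k$ *injective* if $\phi$ is injective. A *score* is a function $f=\langle\mathbf w,\phi(\cdot)\rangle+b$. We write $[f]$ for the least $\|\mathbf w\|$ in such a representation. This is a seminorm on the vector space of scores.

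A model with $m$ classes and $q$ prototypes per class consists of scores $f_r=\langle M_r,\phi(\cdot)\rangle+b_r$, where prototype $r$ has class $\mathcal C(r)$. Its norm and its class scores are given by

$$\|M\|^2=\sum_r\|M_r\|^2,\qquad u_c=\max_{r:\,\mathcal C(r)=c}f_r .$$

The margin of an example $(\mathbf x,c)$ is $u_c(\mathbf x)-\max_{c'\ne c}u_{c'}(\mathbf x)$. For a finite labelled sample $\mathcal S$, define

$$B_q(\mathcal S)=\inf\{\|M\|:\text{ every example of }\mathcal S\text{ has margin at least }1\},$$

with $\inf\emptyset=\infty$. A zero prototype with a very negative bias has no effect on a finite sample. Thus a class may use fewer than $q$ prototypes, and $B_q\le B_1$.

We say that $k$ is *exact* if $B_1(\mathcal S)=B_q(\mathcal S)$ for all $m$, $q$ and $\mathcal S$. We say that $k$ *admits the exponent* $a>0$ if, for some constant $C$,

$$B_1(\mathcal S)\le C\,B_q(\mathcal S)^a\qquad\text{for all } m,\ q,\ \mathcal S .$$

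For binary samples we use labels $y_i=\pm1$. Only the difference $u$ of the two scores of a single-prototype model matters, and the cheapest scores with this difference are $\pm u/2$. Therefore

$$B_1(\mathcal S)^2=\tfrac12\inf\{[u]^2:\ y_iu(\mathbf x_i)\ge1\text{ for all }i\}.\tag{1}$$

The letters $C$ and $c_0$ denote positive constants that may change from line to line and never depend on the sample.

**The role of the biases.** Our biases are not penalized, as in the usual binary SVM. Aiolli and Sperduti omit them and add a constant to the kernel in their experiments. Suppose that $\|\phi\|\le R$ and that the constant function has the form $\langle\mathbf w,\phi(\cdot)\rangle$. Shift all biases so that the largest is $0$, and raise those below $-2R\|M\|-1$ to that value. Unit margins are preserved, and the biases can then be absorbed into the prototypes. The optimum without biases thus lies between $B_q$ and $C\sqrt{mq}\,(1+B_q)$. For fixed $m$ and $q$, the convention does not affect growth exponents. Our statements about exact equality do use free biases.

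## 3. Exact Kernels

We call $k$ a *resistance kernel* if every finite $V\subseteq\mathcal X$ is the vertex set of a connected electrical network in which the effective resistance between any $\mathbf x,\mathbf x'\in V$ equals $\|\phi(\mathbf x)-\phi(\mathbf x')\|^2$. Examples are the kernel $\min(x,x')$ on $[0,1]$ and the pseudoinverse of the Laplacian of a connected graph.

Let us first restate this property, following the classical correspondence between networks and simplices (Fiedler, 2011). For $f\in\mathbb R^V$, let $E_V(f)$ be the least squared seminorm of a score that agrees with $f$ on $V$. If $\phi(V)$ is affinely independent, then $E_V(f)=f^\top Qf$, where $Q$ is positive semidefinite and its null space consists of the constants. We call $V$ *good* if $\phi(V)$ is affinely independent and the off-diagonal entries of $Q$ are non-positive. In that case

$$E_V(f)=\sum_{\{\mathbf x,\mathbf x'\}\subseteq V}(-Q_{\mathbf x\mathbf x'})\,\big(f(\mathbf x)-f(\mathbf x')\big)^2\tag{2}$$

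is the energy of a connected network. Its effective resistances are

$$\max_{f\text{ not constant}}\frac{(f(\mathbf x)-f(\mathbf x'))^2}{E_V(f)}=\|\phi(\mathbf x)-\phi(\mathbf x')\|^2 .$$

Conversely, let $L$ be the Laplacian of a connected network. The columns of $(L^+)^{1/2}$ are affinely independent, their squared distances are the effective resistances, and their matrix $Q$ is $L$. Since $E_V$ depends only on pairwise distances, $k$ is a resistance kernel exactly when all finite sets are good.

**Theorem 1** *For an injective kernel $k$ on any set, the following are equivalent:*

*(a) $k$ is exact;*

*(b) $B_1(\mathcal S)=B_2(\mathcal S)$ for every binary sample $\mathcal S$;*

*(c) $k$ is a resistance kernel.*

*Proof.* Clearly (a) implies (b). Assume (c), and let $V$ be the set of patterns of a sample. Every model satisfies

$$\big(u_c(\mathbf x)-u_c(\mathbf x')\big)^2\le\sum_{r:\,\mathcal C(r)=c}\big(f_r(\mathbf x)-f_r(\mathbf x')\big)^2.\tag{3}$$

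By Eq. (2), $\sum_cE_V(u_c)\le\sum_rE_V(f_r)\le\|M\|^2$. Hence a single-prototype model of no larger norm has the same class scores on $V$. This proves (a).

Now assume that (c) fails, and let $V$ be a minimal set that is not good. Injectivity gives $|V|\ge3$. We label $V$ so that (b) fails.

(Case 1) Suppose that $\phi(V)$ is affinely dependent. Then $\sum\lambda_{\mathbf x}\phi(\mathbf x)=0$ and $\sum\lambda_{\mathbf x}=0$ for some $\lambda\neq0$. By minimality, no $\lambda_{\mathbf x}$ is zero. Label each point by the sign of its coefficient. Every score $u$ satisfies $\sum\lambda_{\mathbf x}u(\mathbf x)=0$, so $B_1=\infty$.

One class, say the positive one, can be split into non-empty parts $P_1$ and $P_2$. Proper subsets of $V$ are affinely independent, so for $i=1,2$ there is a score equal to $1$ on $P_i$ and to $-1$ on the negative class. These two scores, together with the score $0$ for the negative class, show that $B_2<\infty$.

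(Case 2) Suppose that $\phi(V)$ is affinely independent. Number its points so that $Q_{12}>0$. Removing a point $i$ from $V$ amounts to minimizing over the value at $i$, which replaces each $Q_{jl}$ by $Q_{jl}-Q_{ji}Q_{il}/Q_{ii}$. Fix $i\ge3$. The sets obtained by removing $i$ and by removing $2$ are good, so

$$Q_{12}Q_{ii}\le Q_{1i}Q_{2i},\qquad Q_{1i}Q_{22}\le Q_{12}Q_{2i}.$$

By the first inequality, $Q_{1i}$ and $Q_{2i}$ are non-zero and have the same sign. If they were positive, multiplying the two inequalities would give $Q_{22}Q_{ii}\le Q_{2i}^2$. This is impossible, because $Q$ is positive definite on functions that vanish at point $1$. Hence both are negative.

Label points $1$ and $2$ as positive and the others as negative. Let $e_1,e_2$ be the indicators of the two positive points, and put $e=e_1+e_2$. We have shown that each coordinate of $Qe$ has the sign of its label. Let $u^*=2e-1$. For any $u$ that is feasible in Eq. (1), convexity gives

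$$E_V(u)\ge E_V(u^*)+4(Qe)^\top(u-u^*)\ge E_V(u^*)=4E_V(e).$$

Thus $B_1^2=2E_V(e)$. On the other hand, the positive scores $e_1,e_2$ and the negative score $1-e$ have margin $1$ on $V$. Therefore

$$B_2^2\le Q_{11}+Q_{22}+E_V(e)=B_1^2-2Q_{12}<B_1^2.\qquad\square$$

The replacement in the first part of the proof preserves every margin on the sample. For a resistance kernel, the soft margin multi-prototype problem therefore also has the same optimal value as the convex single-prototype problem, for every value of the regularization parameter.

## 4. Lower Bounds for Continuous Kernels

From now on, $\mathcal X=[0,1]^d$. Some regularity is needed for the dimension to matter, since the kernel equal to $1$ on the diagonal and $0$ elsewhere is exact on any set. We assume only that $k$ is continuous and injective. Then $\phi$ is continuous and its image is compact.

### 4.1 Coordinates Made of Scores

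The coordinates of $\mathbf x$ need not be scores of such a kernel. We first find $d$ scores that can take their place. Let $Z=[-\pi,\pi]^d$.

**Lemma 2** *Let $k$ be continuous and injective. There are scores $g=(g_1,\dots,g_d)$ and a Borel map $\xi:Z\to\mathcal X$ such that $g(\xi(\mathbf z))=\mathbf z$ for all $\mathbf z\in Z$.*

*Proof.* Let $F_i^-$ and $F_i^+$ be the two faces of $\mathcal X$ orthogonal to the $i$-th axis. Any pair of points on opposite faces is distinguished by a score, which also distinguishes all nearby pairs. By compactness, there are scores $h=(h_1,\dots,h_N)$, with $N\ge d$, and a number $\kappa>0$ such that $h(F_i^-)$ and $h(F_i^+)$ are at distance at least $\kappa$ for every $i$.

We claim that $h_I(\mathcal X)$ has non-empty interior for some set $I$ of $d$ indices. Suppose not, and put $\delta=\kappa/(4\sqrt N)$. The sets $h_I(\mathcal X)$ are compact and nowhere dense. By Baire's theorem, we can add a constant vector to $h$ so that all of them miss $\delta\mathbb Z^d$. By compactness there is then $\eta\in(0,\delta/2)$ such that, for each $\mathbf x$, at most $d-1$ coordinates of $h(\mathbf x)$ lie within $\eta$ of $\delta\mathbb Z$.

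Let $\tau:\mathbb R\to\mathbb R$ be the continuous function that equals $(n+\frac12)\delta$ on $[n\delta+\eta,(n+1)\delta-\eta]$ for each integer $n$, and is linear on the remaining intervals. Apply $\tau$ to each coordinate of $h$ to obtain $\tilde h$. Then $\|\tilde h-h\|\le\sqrt N\delta=\kappa/4$, and $\tilde h(\mathcal X)$ lies in a countable union of affine subspaces of dimension $d-1$.

Define $P:\mathbb R^N\to\mathbb R^d$ by

$$P_i(\mathbf v)=\operatorname{dist}(\mathbf v,h(F_i^-))-\operatorname{dist}(\mathbf v,h(F_i^+)).$$

Each $P_i$ is $2$-Lipschitz, so $P(\tilde h(\mathcal X))$ has Lebesgue measure zero. However, $P_i\circ\tilde h$ is at most $-\kappa/2$ on $F_i^-$ and at least $\kappa/2$ on $F_i^+$. By the Poincaré–Miranda theorem, the image of $P\circ\tilde h$ contains $[-\kappa/2,\kappa/2]^d$. This contradiction proves the claim.

Translating and rescaling $h_I$ gives $g$ with $g(\mathcal X)\supseteq Z$. A continuous map on a compact metric space has a Borel right inverse on its image, and this provides $\xi$. □

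A first consequence is a counterpart, for arbitrary resistance kernels, of the classical fact that points of the plane have zero capacity.

**Theorem 3** *For $d\ge2$, no continuous injective kernel on $[0,1]^d$ is exact.*

*Proof.* Suppose that $k$ is exact, and let $f$ be a score. By Theorem 1 and Eq. (2), $E_V(\cos f)\le[f]^2$ for every finite $V$. Fix $\mathbf x_0$ and consider, for each $\mathbf x$, the weakly compact set

$$\{\mathbf w:\ \|\mathbf w\|\le[f],\ \ \langle\mathbf w,\phi(\mathbf x)-\phi(\mathbf x_0)\rangle=\cos f(\mathbf x)-\cos f(\mathbf x_0)\}.$$

Any finitely many of these sets intersect, so all of them do. Hence $\cos f$ is a score and $[\cos f]\le[f]$.

Take $g$ and $\xi$ from Lemma 2. For each vector $\omega$ of positive integers, apply the above to $f=\langle\omega,g\rangle$. We obtain $\mathbf w_\omega$ and $b_\omega$, with $\|\mathbf w_\omega\|\le C\|\omega\|$, such that

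$$\langle\mathbf w_\omega,\phi(\xi(\mathbf z))\rangle+b_\omega=\cos\langle\omega,\mathbf z\rangle\qquad(\mathbf z\in Z).$$

Put $\mathbf a_\omega=\int_Z\phi(\xi(\mathbf z))\cos\langle\omega,\mathbf z\rangle\,d\mathbf z$. Multiplying the last identity by the cosine and integrating gives $\langle\mathbf w_\omega,\mathbf a_\omega\rangle=(2\pi)^d/2$. Thus $\|\mathbf a_\omega\|\ge c_0/\|\omega\|$, and $\sum_\omega\|\mathbf a_\omega\|^2=\infty$ because $d\ge2$. This contradicts Bessel's inequality for the bounded function $\phi\circ\xi$. □

### 4.2 Samples That Are Hard for One Prototype

To obtain large gaps, we shrink a fixed configuration and spread it along parallel affine subspaces.

A *template* of dimension $l$ and order $j\ge1$ is a non-empty finite set $T\subset\mathbb R^l$, with non-zero weights $\mu_{\mathbf t}$, such that $\sum\mu_{\mathbf t}P(\mathbf t)=0$ for all polynomials $P$ of degree less than $j$. The label of $\mathbf t$ is the sign of $\mu_{\mathbf t}$. The template is *$q$-separable* if $q$ affine functions per class classify it with margin at least $1$. By Taylor's formula, $\hat\mu(\omega)=\sum\mu_{\mathbf t}e^{i\langle\omega,\mathbf t\rangle}$ satisfies

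$$|\hat\mu(\omega)|\le C\min(1,\|\omega\|)^j.\tag{4}$$

The second part of the next lemma is essentially due to Minsky and Papert (1969).

**Lemma 4** *There is a $q$-separable template of dimension $1$ and order $2q-1$. There are $2$-separable templates of dimension $2$ and of every order.*

*Proof.* For the first claim, take $T=\{0,\dots,2q-1\}$ and $\mu_t=(-1)^t\binom{2q-1}{t}$. For each $r\in T$, give the class $(-1)^r$ to the affine function $2rt-r^2=t^2-(t-r)^2$.

For the second claim, let $y(\mathbf t)$ be the sign of $\min(t_1,t_2)$, defined where this minimum is non-zero. No non-zero polynomial $P$ satisfies $yP\ge0$ throughout this set. Indeed, write $P=t_2^nP_0$ with $P_0(t_1,0)\not\equiv0$. Crossing the axis $t_2=0$ at a generic positive $t_1$ shows that $n$ is odd. Crossing it at a generic negative $t_1$ shows that $n$ is even.

By separation in the finite-dimensional space of polynomials of degree less than $j$, zero is therefore a finite convex combination of the functionals $P\mapsto y(\mathbf t)P(\mathbf t)$. This is a template of order $j$ with labels $y$. For large $L$, it is separated by the positive score $0$ and the negative scores $-Lt_1$ and $-Lt_2$. □

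We also need to pass from distributions to finite samples.

**Lemma 5** *Let $k$ be continuous, with $\|\phi\|\le R$. Let $(\mathbf x,y)$ be a random element of a set $D$ of binary examples, and suppose that $\|\mathbb E[\,y\,(\phi(\mathbf x),1)]\|<\gamma\le1$. Then some finite $\mathcal S\subseteq D$ satisfies*

$$B_1(\mathcal S)\ge\frac1{\gamma\sqrt{2(1+R^2)}}.$$

*Proof.* The expectation lies in the closed convex hull of the vectors $y(\phi(\mathbf x),1)$ with $(\mathbf x,y)\in D$. Hence some finite convex combination $\mathbf v$ has norm less than $\gamma$. Let $\mathcal S$ consist of the examples it uses. The last coordinate of $\mathbf v$ shows that both labels occur.

If $\langle\mathbf w,\phi(\cdot)\rangle+b$ is feasible in Eq. (1), it takes both signs, so $|b|\le R\|\mathbf w\|$. Therefore $1\le\langle(\mathbf w,b),\mathbf v\rangle\le\gamma\sqrt{1+R^2}\,\|\mathbf w\|$. □

We can now prove the general lower bound.

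**Theorem 6** *Let $k$ be a continuous injective kernel on $[0,1]^d$. Suppose that either*

*(i) $d\ge2$, $q>(d+1)/4$ and $l=1$, or*

*(ii) $d\ge3$, $q=2$ and $l=2$.*

*Then there are binary samples $\mathcal S_\varepsilon$, defined for all small $\varepsilon>0$, such that*

$$B_q(\mathcal S_\varepsilon)\le C/\varepsilon\qquad\text{and}\qquad\lim_{\varepsilon\to0}\varepsilon^{(d-l)/2}B_1(\mathcal S_\varepsilon)=\infty .$$

*Proof.* In both cases, Lemma 4 gives a $q$-separable template of dimension $l$ and order $j$ with $2j\ge d-l+1$. Take $g$ and $\xi$ from Lemma 2. Put $\Psi(\mathbf z)=(\phi(\xi(\mathbf z)),1)$ on $Z$ and $\Psi=0$ elsewhere.

For an $l\times d$ matrix $U$ with orthonormal rows and for $\mathbf b\in\mathbb R^l$, define

$$Z_{\mathbf t}=\{\mathbf z\in Z:\ U\mathbf z=\mathbf b+\varepsilon\mathbf t\},\qquad \mathbf v(U,\mathbf b)=\sum_{\mathbf t\in T}\mu_{\mathbf t}\int_{Z_{\mathbf t}}\Psi ,$$

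where the integrals use $(d-l)$-dimensional volume. Let $D$ consist of the points $\xi(\mathbf z)$ with $\mathbf z\in Z_{\mathbf t}$ and $\mathbf t\in T$, each with the label of $\mathbf t$.

The map $\mathbf x\mapsto(Ug(\mathbf x)-\mathbf b)/\varepsilon$ sends each such point to its $\mathbf t$. Composing it with the affine functions that separate the template gives scores of seminorm at most $C/\varepsilon$. Thus $B_q\le C/\varepsilon$ on every finite subset of $D$, uniformly in $U$ and $\mathbf b$.

We now choose $U$ and $\mathbf b$. By Fubini's theorem, the Fourier transform of $\mathbf v(U,\cdot)$ is $\hat\mu(\varepsilon\omega)\hat\Psi(U^\top\omega)$. When $U$ is uniformly distributed, $U^\top\omega$ is uniform on the sphere of radius $\|\omega\|$ in $\mathbb R^d$. Plancherel's theorem, Eq. (4) and polar coordinates give

$$\begin{aligned}
\mathbb E_U\int_{\mathbb R^l}\|\mathbf v(U,\mathbf b)\|^2\,d\mathbf b
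&\le C\int_{\mathbb R^d}\min(1,\varepsilon\|\zeta\|)^{2j}\,\|\zeta\|^{l-d}\,\|\hat\Psi(\zeta)\|^2\,d\zeta\\
&\le C\varepsilon^{d-l}\int_{\mathbb R^d}\min(1,\varepsilon\|\zeta\|)\,\|\hat\Psi(\zeta)\|^2\,d\zeta .
\end{aligned}$$

The second step uses $2j\ge d-l+1$. Since $\Psi$ is square integrable, the last integral tends to zero by dominated convergence. We can therefore choose $U$ and $\mathbf b$, depending on $\varepsilon$, such that $\|\mathbf b\|\le1$ and

$$\|\mathbf v(U,\mathbf b)\|=o\big(\varepsilon^{(d-l)/2}\big).$$

For small $\varepsilon$ we have $\|\mathbf b+\varepsilon\mathbf t\|\le2$, so each $Z_{\mathbf t}$ contains a $(d-l)$-dimensional unit ball. Hence $\sum|\mu_{\mathbf t}|\operatorname{vol}(Z_{\mathbf t})\ge c_0$. Dividing $\mathbf v(U,\mathbf b)$ by this sum gives $\mathbb E[y(\phi(\mathbf x),1)]$ for a distribution on $D$. Lemma 5 now provides $\mathcal S_\varepsilon$. □

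## 5. Matérn Kernels

For $\nu>0$, put $s=\nu+d/2$. The Matérn kernel of smoothness $\nu$ is

$$k_\nu(\mathbf x,\mathbf x')=(2\pi)^{-d}\int_{\mathbb R^d}e^{i\langle\omega,\mathbf x-\mathbf x'\rangle}(1+\|\omega\|^2)^{-s}\,d\omega .$$

It is continuous and injective, and $k_{1/2}$ is a multiple of the Laplace kernel $e^{-\|\mathbf x-\mathbf x'\|}$. Its reproducing kernel Hilbert space on $\mathbb R^d$ is the Sobolev space $H^s$ (Wendland, 2005, Chapter 10), with

$$\|f\|_{H^s}^2=(2\pi)^{-d}\int|\hat f(\omega)|^2(1+\|\omega\|^2)^s\,d\omega .$$

We may thus regard each prototype $M_r$ as a continuous function in $H^s$, with $f_r=M_r+b_r$.

We treat one class at a time. After subtracting the largest bias of the class, which is restored at the end at no cost, the class score becomes

$$u=\max_r\,(M_r+b_r),\qquad\max_r b_r=0.\tag{5}$$

In particular, $|u|\le\max_r|M_r|$.

### 5.1 The Norm of a Maximum

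Let $D_{\mathbf h}f(\mathbf x)=f(\mathbf x+\mathbf h)-2f(\mathbf x)+f(\mathbf x-\mathbf h)$. For $1\le p<\infty$ and $0<\sigma<2$, the Besov space $B^\sigma_{p,p}(\mathbb R^d)$ has the norm

$$\|f\|_{\sigma,p}^p=\|f\|_p^p+\int_{\mathbb R^d}\|D_{\mathbf h}f\|_p^p\,\frac{d\mathbf h}{\|\mathbf h\|^{d+\sigma p}} .$$

For $p=2$, this is equivalent to the norm of $H^\sigma$. The second differences of a maximum are immediately controlled from below. The next lemma shows that this one-sided control is enough.

**Lemma 7** *Let $0<\sigma<1+1/p$. Every function $u$ of the form in Eq. (5) satisfies*

$$\|u\|_{\sigma,p}^p\le C\sum_r\|M_r\|_{\sigma,p}^p,$$

*where $C$ depends only on $\sigma$ and $p$.*

*Proof.* We may assume that the right side is finite. First, $\|u\|_p^p\le\sum_r\|M_r\|_p^p$.

If $r$ attains the maximum at $\mathbf x$, then $D_{\mathbf h}u(\mathbf x)\ge D_{\mathbf h}M_r(\mathbf x)$. Hence the negative part of $D_{\mathbf h}u$ satisfies

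$$\|(D_{\mathbf h}u)_-\|_p\le G(\mathbf h):=\Big(\sum_r\|D_{\mathbf h}M_r\|_p^p\Big)^{1/p}.$$

For every positive integer $N$, we have the identity

$$D_{N\mathbf h}u=\sum_{|i|<N}(N-|i|)\,D_{\mathbf h}u(\cdot+i\mathbf h).$$

Its weights sum to $N^2$, so

$$\Big\|\sum_{|i|<N}(N-|i|)\,(D_{\mathbf h}u)_+(\cdot+i\mathbf h)\Big\|_p\le\|D_{N\mathbf h}u\|_p+N^2G(\mathbf h).$$

The summands on the left are non-negative. The left side is therefore at least

$$\Big(\sum_{|i|<N}(N-|i|)^p\Big)^{1/p}\|(D_{\mathbf h}u)_+\|_p\ \ge\ \tfrac12N^{1+1/p}\,\|(D_{\mathbf h}u)_+\|_p .$$

Adding the positive and negative parts, we obtain

$$\|D_{\mathbf h}u\|_p\le2N^{-1-1/p}\|D_{N\mathbf h}u\|_p+3N\,G(\mathbf h).\tag{6}$$

For $\delta>0$, let $I_\delta^p=\int_{\|\mathbf h\|>\delta}\|D_{\mathbf h}u\|_p^p\,\|\mathbf h\|^{-d-\sigma p}d\mathbf h$. This is finite because $u\in L^p$. Eq. (6), Minkowski's inequality and a change of variables give

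$$I_\delta\le2N^{\sigma-1-1/p}I_{N\delta}+3N\Big(\sum_r\|M_r\|_{\sigma,p}^p\Big)^{1/p}.$$

Choose $N$ so that $2N^{\sigma-1-1/p}\le1/2$. Since $I_{N\delta}\le I_\delta$, the first term can be absorbed into the left side. Letting $\delta\to0$ completes the proof. □

### 5.2 Replacing a Class by One Prototype

For $s\ge3/2$, a maximum of functions in $H^s$ need not belong to $H^s$. However, the margin allows us to replace it by a uniform approximation.

We use the wavelet characterization of Sobolev and Besov spaces (Meyer, 1992). Take a compactly supported orthogonal wavelet basis of smoothness greater than $\max(s,2)$. Normalize its elements $\psi_\lambda$ of level $j=j(\lambda)\ge0$ to have the form $\psi(2^j\mathbf x-\mathbf n)$, and include the scaling functions in level $0$. For $f=\sum\alpha_\lambda\psi_\lambda$, we have, up to constant factors,

$$\|f\|_{H^s}^2\asymp\sum_\lambda2^{2\nu j}\alpha_\lambda^2,\qquad\|f\|_{\sigma,p}^p\asymp\sum_\lambda2^{(\sigma p-d)j}|\alpha_\lambda|^p.\tag{7}$$

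Moreover, the sum of $|\psi_\lambda(\mathbf x)|$ over any one level is bounded by a constant.

**Theorem 8** *The Matérn kernel on $[0,1]^d$ has the following properties.*

*(a) If $s\le1$, it is exact.*

*(b) If $s<3/2$, it admits the exponent $1$.*

*(c) It admits every exponent $a>\max(1,s-1/2)$.*

*Proof.* (a) Here $d=1$. For $s<1$, we have

$$(1+\omega^2)^s=1+\frac{s}{\Gamma(1-s)}\int_0^\infty(1-e^{-t\omega^2})\,e^{-t}t^{-1-s}\,dt .$$

Since $e^{-t\omega^2}$ is the Fourier transform of a Gaussian density, there is a function $J\ge0$ such that

$$\|f\|_{H^s}^2=\|f\|_2^2+\int\|f(\cdot+h)-f\|_2^2\,J(h)\,dh .$$

For $s=1$, the integral is replaced by $\lim_{h\to0}h^{-2}\|f(\cdot+h)-f\|_2^2$. In both cases, Eq. (3) and $|u|\le\max_r|M_r|$ give $\|u\|_{H^s}^2\le\sum_r\|M_r\|_{H^s}^2$. We use $u$ itself as the prototype of its class and sum over the classes.

(b) Lemma 7 with $p=2$ and $\sigma=s$ gives $\|u\|_{H^s}^2\le C\sum_r\|M_r\|_{H^s}^2$. We conclude in the same way.

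(c) Put $p=2a$, so that $p>2$ and $p+1>2s$. Since also $d+\nu p>2s$, we can choose $\sigma$ with

$$2s<\sigma p<\min(p+1,\ d+\nu p).$$

By Eq. (7), the inequalities $\sigma p-d<\nu p$ and $p>2$ imply $\|M_r\|_{\sigma,p}\le C\|M_r\|_{H^s}$. Lemma 7 then shows that the wavelet coefficients $\alpha_\lambda$ of $u$ satisfy

$$\sum_\lambda2^{(\sigma p-d)j}|\alpha_\lambda|^p\le C\sum_r\|M_r\|_{H^s}^p.\tag{8}$$

Let $\theta=(\sigma p-2s)/(p-2)>0$. For a constant $\eta>0$, define $\tilde u$ by keeping only the terms with $|\alpha_\lambda|>\eta2^{-\theta j}$. Each retained term satisfies

$$2^{2\nu j}\alpha_\lambda^2\le\eta^{2-p}\,2^{(\sigma p-d)j}|\alpha_\lambda|^p .$$

Hence Eqs. (7) and (8) give $\|\tilde u\|_{H^s}^2\le C\eta^{2-p}\sum_r\|M_r\|_{H^s}^p$.

The discarded terms sum in absolute value to at most $C\eta\sum_j2^{-\theta j}$. We fix $\eta$, independently of the model, so that this is at most $1/4$. Both $u$ and $\tilde u$ are continuous, so $|u-\tilde u|\le1/4$ everywhere.

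Make this replacement in every class and restore the biases. A margin of at least $1$ becomes a margin of at least $1/2$, and doubling the scores restores it. The resulting single-prototype model has squared norm at most $C\sum_r\|M_r\|_{H^s}^p\le C\|M\|^{2a}$, where the sum is now over all prototypes. □

### 5.3 Sharpness of the Thresholds

None of the three thresholds in Theorem 8 can be moved. The same argument also settles the case of the RBF kernel.

**Theorem 9** *The following statements hold on $[0,1]^d$, already for binary samples.*

*(a) If $s>1$, the Matérn kernel is not exact.*

*(b) If $s\ge3/2$, it does not admit the exponent $1$.*

*(c) It admits no exponent smaller than $s-1/2$.*

*(d) If $d\ge2$, the RBF kernel $e^{-\lambda\|\mathbf x-\mathbf x'\|^2}$, with $\lambda>0$, admits no exponent, even when $q$ is restricted to $2$.*

*Proof.* (a) For $d\ge2$, this follows from Theorem 3. For $d=1$, choose $1<\gamma<\min(2,2s-1)$. The bound $1-\cos t\le2|t|^\gamma$ gives $\|\phi(x)-\phi(x')\|^2\le C|x-x'|^\gamma$. Effective resistance satisfies the triangle inequality. By Theorem 1, exactness would thus imply $\|\phi(0)-\phi(1)\|^2\le CN^{1-\gamma}$ for all $N$, which is false.

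The other parts share an estimate. Take a template of dimension $l\le d$ and order $j>s-l/2$. For small $\varepsilon$, let $D_\varepsilon$ consist of the points of the cube whose first $l$ coordinates equal $(\frac12,\dots,\frac12)+\varepsilon\mathbf t$ for some $\mathbf t\in T$, each with the label of $\mathbf t$. Draw $\mathbf t$ with probability proportional to $|\mu_{\mathbf t}|$, and draw the other coordinates uniformly. Then $\mathbb E y=0$. Plancherel's theorem in the other coordinates and Eq. (4) give

$$\|\mathbb E[y\,\phi(\mathbf x)]\|^2\le C\int_{\mathbb R^l}\min(1,\varepsilon\|\omega\|)^{2j}\|\omega\|^{-2s}\,d\omega\le C\varepsilon^{2s-l}.$$

The integral converges because $0<2s-l<2j$. By Lemma 5, some finite $\mathcal S_\varepsilon\subseteq D_\varepsilon$ has

$$B_1(\mathcal S_\varepsilon)\ge c_0\,\varepsilon^{-(s-l/2)}.\tag{9}$$

(c) Use the one-dimensional template of Lemma 4, with $2q-1>s-1/2$. Affine functions on the cube are scores of the Matérn kernel, so $B_q(\mathcal S_\varepsilon)\le C/\varepsilon$. Eq. (9) proves the claim.

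(b) By (c), only $s=3/2$ remains. Use $T=\{-1,0,1\}$ with weights $1,-2,1$. Eq. (9) gives $B_1\ge c_0/\varepsilon$.

Let $v_\varepsilon\in H^{3/2}(\mathbb R)$ represent the functional $f\mapsto f(\varepsilon)-f(-\varepsilon)$. It is an odd function, and

$$\|v_\varepsilon\|^2=\frac2\pi\int\frac{\sin^2(\varepsilon\omega)}{(1+\omega^2)^{3/2}}\,d\omega\ge c_0\,\varepsilon^2\ln(1/\varepsilon).$$

The function $f=4v_\varepsilon/\|v_\varepsilon\|^2$ takes the values $-2,0,2$ at $-\varepsilon,0,\varepsilon$. Take $\pm f(x_1-\frac12)$ as the positive scores and the constant $1$ as the negative score. If $d>1$, we extend the positive scores beyond the cube by a fixed smooth cutoff in the other coordinates, which multiplies their norm by at most a constant. The margin on $D_\varepsilon$ is $1$, so

$$B_2(\mathcal S_\varepsilon)\le\frac{C}{\varepsilon\sqrt{\ln(1/\varepsilon)}} .$$

Thus $B_1/B_2$ is unbounded.

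(d) For every $s>d/2$, the spectral density of the RBF kernel is at most a constant times $(1+\|\omega\|^2)^{-s}$. Hence Eq. (9) holds for this kernel with $l=2$ and any such $s$, using a $2$-separable template of sufficiently high order.

The set $D_\varepsilon$ is separated by two affine functions per class, with coefficients $O(1/\varepsilon)$. Multiply all of them by $e^{\lambda(d-\|\mathbf x\|^2)}\ge1$, which preserves unit margins. The products are linear combinations of the fixed RBF scores $e^{-\lambda\|\mathbf x\|^2}$ and $x_ie^{-\lambda\|\mathbf x\|^2}$, so $B_2\le C/\varepsilon$. Since $s$ is arbitrary, no exponent is admitted. □

## 6. The Best Kernel in Each Dimension

The upper and lower bounds now answer the question of the introduction.

**Theorem 10** *Consider the continuous injective kernels on $[0,1]^d$.*

*(a) One of them is exact if and only if $d=1$.*

*(b) One of them admits the exponent $a$ if and only if $a\ge1$ and $a>(d-1)/2$.*

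*(c) If $d\ge3$, then for each of them the ratio $B_1/B_2$ is unbounded on binary samples with $0<B_2<\infty$.*

*Proof.* Part (a) follows from Theorems 3 and 8(a).

For (b), suppose that a kernel admits the exponent $a$. Two oppositely labelled points that approach each other give finite values of $B_1$ tending to infinity. Since $B_1\le CB_q^{\,a}\le CB_1^{\,a}$, we obtain $a\ge1$. The inequality $a>(d-1)/2$ is then automatic for $d=1$, and follows from Theorem 6(i) for $d\ge2$.

Conversely, suppose that $a$ satisfies both conditions. If $a=1$, then $d\le2$, and we apply Theorem 8(b) with $\nu<(3-d)/2$. If $a>1$, we apply Theorem 8(c) with $\nu<a-(d-1)/2$.

For (c), restrict the kernel to a three-dimensional face and apply Theorem 6(i) with $q=2$. □

### 6.1 Brief Discussion

The Laplace kernel shows how quickly the behavior changes with the dimension. It is exact on the line. In the plane it has $s=3/2$, so extra prototypes gain an unbounded factor, although every exponent above $1$ is admitted. For $d\ge3$, its critical exponent is $d/2$. Rougher Matérn kernels lower this value towards $(d-1)/2$, and no continuous kernel goes below it.

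The lower bounds need few prototypes. Two per class force $a>(d-1)/2$ when $d\le6$, and they force $a>(d-2)/2$ in every dimension.

These results concern the optimal norm in the worst case over samples. They make no claim about test error, and they are compatible with small improvements on particular datasets.

## 7. Conclusions

We have determined when a kernel can take the place of extra prototypes. It does so exactly when its squared feature distances are effective resistances. Among continuous injective kernels on a cube, this is possible only in dimension one. A constant loss is possible up to dimension two, and the critical exponent in higher dimension is $(d-1)/2$.

Two finer questions remain open. We have not decided whether a Matérn kernel with $s>3/2$ admits the endpoint exponent $s-1/2$. We also do not know the best exponent in large dimension when the number of prototypes is fixed at two. Our bounds place it between $(d-2)/2$ and $(d-1)/2$.
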